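\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Objective Error of Randomised Soft Impute\\ for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how much is lost when the singular value thresholding step of {\sc Soft Impute} uses a randomised Singular Value Decomposition (SVD). Dhanjal, Cl\'emen\c{c}on and Gaudel stated an upper bound on the resulting error in the objective, which does not vanish however many power iterations are used. We show that, for every matrix, threshold $\lambda$ and number of power iterations, the expected loss of a thresholding step with $\ell\geq4$ Gaussian vectors lies between $\Phi(\ell+2)$ and $2\Phi(\ell-3)$, where $\Phi$ is an explicit function of the singular values. Nothing is assumed about rank, spectral gaps or dimension. The error in the completion objective is at most this loss plus a term which vanishes at fixed points of the iteration. We also show that the errors do not accumulate. On any sequence of partially observed matrices, and even without power iterations, the long-run average objective is in expectation at most $1/(1-\kappa)$ times that of any fixed matrix $M$ with $\kappa=\|M\|_*/(\lambda(\ell-3))<1$. The constant in $\kappa$ cannot be reduced.
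\end{abstract}

\maketitle

\section{Introduction}

In \emph{matrix completion} one sees some entries of a matrix $X\in\R^{m\times n}$ and has to predict the others \cite{candes}. Recommender systems are the usual example: rows are users, columns are items, and new ratings keep arriving. A standard estimator minimises the squared error on the known entries plus a multiple of the nuclear norm. The \emph{Soft Impute} algorithm \cite{mazumder} computes it by soft thresholding the singular values of one large matrix per iteration.

To make this affordable when the data change over time, Dhanjal, Cl\'emen\c{c}on and Gaudel \cite{dhanjal} replaced the exact SVD by the randomised SVD of \cite{halko}. Their main theorem concerns the expected change in the objective caused by this replacement in one step. Randomised thresholding has since been studied in \cite{oh,yao,bellavia}. These works give upper bounds, and their convergence results ask for errors which decay along the iteration. Two questions remain. How large is the error on a given matrix? And what does the algorithm achieve if, as in \cite{dhanjal}, the parameters of the randomised SVD stay fixed?

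Our main result, Theorem \ref{thm:main}, addresses the first question. It determines the expected loss of a thresholding step, for every input, up to a factor of two and five sketch vectors, and transfers this to the completion objective. The method is to write the loss as an integral of errors in sums of Ritz values, and to compare each of these with a sum of weighted least squares problems. Theorem \ref{thm:online} addresses the second question. It rests on the observation that only the \emph{bias} of the randomised step enters the convergence analysis.

Section \ref{sec:completion} recalls the problem and Soft Impute. Section \ref{sec:random} describes the randomised algorithm, reviews earlier bounds and states the results. Section \ref{sec:examples} works out some synthetic examples and Section \ref{sec:conclusion} concludes. The proofs of the theorems are in the appendices.

\section{Matrix Completion}\label{sec:completion}

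Let $\omega$ be the set of observed positions. The operator $P_\omega$ sets the entries outside $\omega$ to zero, and $P_\omega^\bot(M)=M-P_\omega(M)$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $t_+=\max(t,0)$. For $\lambda>0$ the objective is
\[
f_\lambda(M)=\tfrac12\|P_\omega(X-M)\|_F^2+\lambda\|M\|_*.
\]

\subsection{Soft Impute}

Let $Y=\sum_{j=1}^r\sigma_ju_jv_j^T$ be an SVD, with $\sigma_1\geq\dots\geq\sigma_r>0$. The shrinkage operator is $S_\lambda(Y)=\sum_j(\sigma_j-\lambda)_+u_jv_j^T$. By \cite[Theorem 2.1]{cai}, $Z=S_\lambda(Y)$ minimises the $1$-strongly convex function
\[
h(M)=\tfrac12\|Y-M\|_F^2+\lambda\|M\|_*.
\]
A step of Soft Impute from an iterate $W$ forms $Y=P_\omega(X)+P_\omega^\bot(W)$ and moves to $Z$. For such a $Y$,
\begin{equation}\label{eq:major}
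h(M)=f_\lambda(M)+\tfrac12\|P_\omega^\bot(W-M)\|_F^2 .
\end{equation}

\section{Randomised Soft Impute}\label{sec:random}

The randomised SVD \cite{halko} takes a target rank $k$, an oversampling parameter $p$ and an integer exponent $q\geq0$. Put $\ell=k+p$. It draws a standard Gaussian matrix $\Omega\in\R^{n\times\ell}$ and returns the SVD of $\Pi Y$, where $\Pi$ is the orthogonal projector onto
\[
\cV=\operatorname{range}\big((YY^T)^qY\Omega\big).
\]
The randomised step is $\hat Z=\hat S_\lambda(Y)=S_\lambda(\Pi Y)$. If $\sigma_{k+1}\leq\lambda$, truncating either SVD to rank $k$ before thresholding changes neither $Z$ nor $\hat Z$.

\subsection{Earlier Error Bounds}

For $p=k$, Theorem 2 of \cite{dhanjal} states that
\begin{equation}\label{eq:old}
\begin{split}
\E|f_\lambda(Z)-f_\lambda(\hat Z)|\leq{}&\lambda k(1+\theta)\sigma_{k+1}+\tfrac12\|\sigma_{>k}\|_2^2\\
&+k\Big(1+\frac{k}{k-1}\Big)^{\frac1{2q+1}}\|\sigma_{>k}\|_{2q+1},
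\end{split}
\end{equation}
where $\sigma_{>k}=(\sigma_{k+1},\dots,\sigma_r)$ and $\theta=[1+4\sqrt{2\min(m,n)/(k-1)}]^{1/(2q+1)}$. The argument there assumes that the thresholded matrices have rank at most $k$. The right side is at least $2\lambda k\sigma_{k+1}+\frac12\|\sigma_{>k}\|_2^2$ for all $q$, so it charges for singular values which exact thresholding discards as well. Moreover, \eqref{eq:old} cannot hold without some link between $X$ and $Y$, as Section \ref{sec:link} shows.

Oh et al.\ \cite{oh} use contraction properties of $S_\lambda$ to bound $\E\|Z-\hat Z\|_F^2$ through the tail of the spectrum when $q=0$, and give a spectral norm bound when $q>0$. Yao and Kwok \cite{yao} accelerate an inexact Soft Impute within the framework of \cite{schmidt}, where the errors have to decay. Bellavia et al.\ \cite{bellavia} analyse the related algorithm of \cite{cai} with random errors. Their bound contains the sum over all steps of $\E\|Z-\hat Z\|_F^2$, which they control by letting $q$ grow; they also study a variant which recycles subspaces.

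More is known about the randomised SVD itself. There are sharp worst-case bounds in the spectral norm \cite{witten} and the Frobenius norm \cite{epperly}, gap-free bounds on the computed singular values \cite{musco}, and a formula for the distribution of the subspace error \cite{wang}. Derezi\'nski et al.\ \cite{derezinski} approximate $\E\Pi$ by a ridge-type expression when the sketch size is below the stable rank. The parameter $\gamma_L$ below is, up to inversion, theirs.

\subsection{Analysis of One Step}

Given positive weights $w=(w_1,\dots,w_d)$ and $0<L<d$, let $\gamma_L(w)$ be the positive root $\gamma$ of
\[
\sum_{j=1}^d\frac{w_j}{w_j+\gamma}=L.
\]
Put $\gamma_L(w)=0$ if $L\geq d$, and let
\[
\mu_L(w)=\frac{\gamma_L(w)}{1+\gamma_L(w)}.
\]
The function $\gamma_L$ is homogeneous of degree one, and does not decrease when a weight is increased or appended. Bounding each term of the sum by $1$ or by $w_j/\gamma$ gives, for any index set $J$ with $|J|<L$,
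\begin{equation}\label{eq:tail}
\gamma_L(w)\leq\frac1{L-|J|}\sum_{j\notin J}w_j .
\end{equation}
For $0<s<\sigma_i$, let $w^i(s)$ consist of the $r-1$ weights
\[
w^i_j(s)=\Big(\frac{\sigma_j}{\sigma_i}\Big)^{4q+2}\max\Big\{1,\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^2-s^2}\Big\},\qquad j\neq i.
\]
The error is described by either of the functions
\begin{align*}
\Phi(L)&=\frac\lambda2\sum_{i:\,\sigma_i>\lambda}\int_\lambda^{\sigma_i}\frac{\sigma_i^2-s^2}{s^2}\,\mu_L(w^i(s))\,ds,\\
\Psi(L)&=\frac12\sum_{i:\,\sigma_i>\lambda}(\sigma_i-\lambda)^2\,\mu_L(w^i(\lambda)).
\end{align*}

\begin{theorem}\label{thm:main}
Let $Y$ be any matrix, $\lambda>0$, $q\geq0$ and $\ell\geq4$. Put $Z=S_\lambda(Y)$, $\hat Z=\hat S_\lambda(Y)$ and $\cD=\E h(\hat Z)-h(Z)$. Then
\begin{equation}\label{eq:main}
\Psi(\ell+2)\leq\Phi(\ell+2)\leq\cD\leq2\Phi(\ell-3)\leq4\Psi(\ell-3),
\end{equation}
and $\E\|\hat Z-Z\|_F^2\leq2\cD$. Furthermore, for every $X$ and $\omega$,
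\begin{equation}\label{eq:mainf}
\alpha\cD-\rho\sqrt{2\cD}\;\leq\;\E|f_\lambda(Z)-f_\lambda(\hat Z)|\;\leq\;\cD+\rho\sqrt{2\cD},
\end{equation}
where $\rho=\|P_\omega(Z-X)+Y-Z\|_F$ and $\alpha=\E\|P_\omega(\hat Z-Z)\|_F^2/\E\|\hat Z-Z\|_F^2$, with $0/0=1$.
\end{theorem}

The proof is in Appendix \ref{app:main}. In the formula for $\Psi$, the cost of missing the $i$th component altogether is $\frac12(\sigma_i-\lambda)^2$, and $\mu_L$ is the fraction of this cost which is paid. The two sides of \eqref{eq:main} can differ widely if the spectrum drops abruptly near index $\ell$, but they always locate the sketch size that is needed. If $L(\epsilon)$ is the least positive integer with $\Phi(L)\leq\epsilon$, then $\cD\leq\epsilon$ requires $\ell\geq L(\epsilon)-2$ and holds once $\ell\geq L(\epsilon/2)+3$.

The number $\alpha$ is the share of the mean squared error that falls on observed entries. In a Soft Impute step, $\rho=\|P_\omega^\bot(W-Z)\|_F$ is the change in the imputed entries. It is zero at a fixed point, where the objective error therefore lies between $\alpha\cD$ and $\cD$. For a Soft Impute step with full observation the error equals $\cD$. Away from a fixed point, \eqref{eq:major} and strong convexity give $\rho^2\leq f_\lambda(W)-f_\lambda(Z)$. So whenever the exact step gains at least $8\cD$, the randomised step keeps at least $3/8$ of that gain in expectation. We do not claim that the term $\rho\sqrt{2\cD}$ is sharp on every instance.

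Under the rank assumption of \cite{dhanjal}, the theorem gives closed forms.

\begin{corollary}\label{cor}
Suppose that $p\geq3$, $r>k$ and $\sigma_{k+1}\leq\lambda$. Then
\begin{align}
\cD&\leq\frac{2k}{(p-2)(4q+1)}\sum_{j>k}\sigma_j^2\Big(\frac{\sigma_j}{\lambda}\Big)^{4q},\label{eq:c1}\\
\cD&\leq2k\Big(\frac1{p-2}\sum_{j>k}\sigma_j^{4q+2}\Big)^{\frac1{2q+1}}.\label{eq:c2}
\end{align}
If $q\geq1$ and $\nu=\max\{e^3,(r-k)/(p-2)\}$, then also
\begin{equation}\label{eq:c3}
\cD\leq2k\lambda^2\big(\nu^{1/(4q+2)}-1\big)^2 .
\end{equation}
\end{corollary}

To compare with \eqref{eq:old}, consider a Soft Impute step with $p=k\geq3$ and $\sigma_{k+1}\leq\lambda$. Then $\rho\leq\|Y-Z\|_F\leq\lambda\sqrt k+\|\sigma_{>k}\|_2$, while \eqref{eq:c1} and \eqref{eq:c2} give $\cD\leq6\|\sigma_{>k}\|_2^2$ and $\cD\leq2k\theta^2\sigma_{k+1}^2$. Hence
\[
\cD+\rho\sqrt{2\cD}\leq2\lambda k\theta\sigma_{k+1}+10\|\sigma_{>k}\|_2^2,
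\]
so the new bound never exceeds a constant multiple of the first two terms of \eqref{eq:old}. Unlike them, it tends to zero as $q$ grows, and does so geometrically if $\sigma_{k+1}<\lambda$. With no gap, \eqref{eq:c3} gives $\cD=O(k\lambda^2(\log\nu)^2/q^2)$ for $q\geq\log\nu$. Summing the singular value bounds of \cite{musco} gives a loss of order $k\lambda^2(\log n)/q$.

\subsection{Analysis of the Online Iteration}

Fix a sequence $(X_t,\omega_t)$, $t=1,\dots,T$, of partially observed matrices, padded to a common size, and let $f^t_\lambda$ be their objectives. A pair may be repeated, so this covers both the offline problem and restarts from the previous solution as in \cite{dhanjal}. From a given $Z_0$ the algorithm computes
\[
Y_t=P_{\omega_t}(X_t)+P^\bot_{\omega_t}(Z_{t-1}),\qquad Z_t=\hat S_\lambda(Y_t),
\]
with independent Gaussian matrices and with $\ell$ and $q$ fixed. For a matrix $Y$ with nonzero singular values $\sigma_j$, put $\tau(Y)=\gamma_{\ell-3}(\sigma_1^{4q+2},\dots,\sigma_r^{4q+2})$. By \eqref{eq:tail}, $\tau(Y)\leq\frac1{p-3}\sum_{j>k}\sigma_j^{4q+2}$ when $p\geq4$.

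\begin{theorem}\label{thm:online}
Let $q\geq0$ and $\ell\geq4$. For any fixed matrix $M$ put
\[
C_T(M)=\frac1T\sum_{t=1}^Tf^t_\lambda(M)+\frac{\|Z_0-M\|_F^2}{2T},\qquad\kappa=\frac{\|M\|_*}{\lambda(\ell-3)}.
\]
Then
\begin{equation}\label{eq:o1}
\frac1T\sum_{t=1}^T\E f^t_\lambda(Z_t)\leq C_T(M)+\frac{\|M\|_*}{2\lambda^{4q+1}}\cdot\frac1T\sum_{t=1}^T\E\tau(Y_t).
\end{equation}
If $\kappa<1$, then also
\begin{equation}\label{eq:o2}
\frac1T\sum_{t=1}^T\E f^t_\lambda(Z_t)\leq\frac{C_T(M)}{1-\kappa}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:online}. The term $C_T(M)$ is what the usual proximal gradient argument \cite{beck} gives for exact steps. General bounds for inexact steps \cite{schmidt} involve the sum of the \emph{square roots} of the losses, and deteriorate with $T$ if the losses do not decay. The excess in \eqref{eq:o1} is an average, and it involves the ratios $\sigma_j/\lambda$ to the same power as the loss bound \eqref{eq:c1} itself.

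Inequality \eqref{eq:o2} does not refer to the spectra of the iterates at all. Take an offline problem with minimiser $Z^*$, and let $0<\epsilon<1$. If $\ell\geq4$ and $\ell\geq3+\|Z^*\|_*/(\epsilon\lambda)$, then for every $q\geq0$ and in any dimension
\[
\E\min_{1\leq t\leq T}f_\lambda(Z_t)\leq\frac1{1-\epsilon}\Big(f_\lambda(Z^*)+\frac{\|Z_0-Z^*\|_F^2}{2T}\Big).
\]

\section{Results on Synthetic Spectra}\label{sec:examples}

The lower bound in Theorem \ref{thm:main} lets us test the other results by calculation. We use the fact that $d>L$ weights all equal to $c$ have $\gamma_L=c(d-L)/L$.

\subsection{Noise at the Threshold}\label{sec:flat}

Let $q\geq1$, $p=k\geq3$ and $\nu=(r-k)/(k-2)\geq e^3$. Take $\sigma_i=\lambda\nu^{1/(4q+2)}$ for $i\leq k$ and $\sigma_j=\lambda$ for $j>k$. For $i\leq k$, the vector $w^i(\lambda)$ contains $r-k$ weights equal to $1/\nu$, so
\[
\gamma_{\ell+2}(w^i(\lambda))\geq\frac{k-2}{2k+2}-\frac1\nu\geq\frac18-\frac1{20}=\frac3{40}.
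\]
Thus $\cD\geq\Psi(\ell+2)\geq\frac3{86}k\lambda^2(\nu^{1/(4q+2)}-1)^2$, and \eqref{eq:c3} is attained within a factor of $60$.

\subsection{Unrelated Observations}\label{sec:link}

Keep $Y$ as in Section \ref{sec:flat}, observe all entries and let $X=Y+cZ$ with $c>0$. Lemma \ref{lem:identity} below gives
\[
f_\lambda(\hat Z)-f_\lambda(Z)=(1+c)\big(h(\hat Z)-h(Z)\big)+\tfrac c2\|\hat Z-Z\|_F^2.
\]
The expectation is at least $(1+c)\cD$, which is unbounded in $c$. Hence \eqref{eq:old} fails for general $X$, and a term depending on $X$, such as $\rho$, is needed in \eqref{eq:mainf}.

\subsection{A Weak Component in Diffuse Noise}

Let $q=0$ and $\lambda=1$, and observe all entries of a fixed $X$, so that $Y_t=X$. Let $\sigma_1=1+\epsilon$ with $\epsilon=\ell^{-1/3}$, and let the other $r-1$ singular values be equal, with squares summing to $\ell^{1/3}$. Take $r$ large and $Z_0=M=S_1(X)$. Then $\kappa=\epsilon/(\ell-3)$, $C_T(M)=f_1(M)=\frac12\ell^{1/3}+\frac12+\epsilon$, and $\E f_1(Z_t)=f_1(M)+\cD$.

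As $r\to\infty$, $(\sigma_1^2-s^2)\gamma_{\ell+2}(w^1(s))$ tends to $\zeta=\ell^{1/3}/(\ell+2)$. By bounded convergence,
\[
\Phi(\ell+2)\to\frac12\int_1^{1+\epsilon}\frac{\zeta(\sigma_1^2-s^2)}{\zeta+\sigma_1^2-s^2}\,\frac{ds}{s^2}.
\]
Now let $\ell\to\infty$. Since $\epsilon\to0$ and $\zeta/\epsilon\to0$, this limit is asymptotic to $\zeta\epsilon/2$, and so is $\kappa f_1(M)$. Therefore $\E f_1(Z_t)\geq(1+(1-o(1))\kappa)\,C_T(M)$. So $\kappa$ in \eqref{eq:o2} cannot be replaced by $c\kappa$ for any absolute constant $c<1$.

\section{Conclusions}\label{sec:conclusion}

The expected loss of a randomised thresholding step is given by an explicit function of the spectrum, up to a factor of two and five sketch vectors. This replaces the objective bound of \cite{dhanjal} by one which holds for all inputs and has a matching lower bound, up to the factor $\alpha$, at fixed points. With a fixed sketch size the errors of successive steps do not build up.

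The probabilistic results concern fresh Gaussian sketches. The updating method of \cite{dhanjal}, which reuses previous singular vectors in $\Omega$, is covered only by the deterministic Lemmas \ref{lem:identity} and \ref{lem:ritz}. Following the quantities in those lemmas along the updated iteration is a natural next problem.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The first two lemmas hold for an \emph{arbitrary} subspace $\cV\subset\R^m$ with orthogonal projector $\Pi$. Write $\hat\sigma_j$ for the singular values of $\Pi Y$, and put $\hat Z=S_\lambda(\Pi Y)$, $\Delta=h(\hat Z)-h(Z)$ and
\[
\Gamma(s)=\sum_j(\sigma_j^2-s^2)_+-\sum_j(\hat\sigma_j^2-s^2)_+ .
\]

\begin{lemma}\label{lem:identity}
We have $h(\hat Z)=\frac12\|Y\|_F^2-\frac12\|\hat Z\|_F^2$ and
\begin{equation}\label{eq:delta}
\tfrac12\|\hat Z-Z\|_F^2\leq\Delta=\tfrac12\big(\|Z\|_F^2-\|\hat Z\|_F^2\big)=\frac\lambda2\int_\lambda^\infty\Gamma(s)\frac{ds}{s^2}.
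\end{equation}
For all $X$ and $\omega$,
\begin{equation}\label{eq:fdiff}
f_\lambda(\hat Z)-f_\lambda(Z)=\Delta-\tfrac12\|P_\omega^\bot(\hat Z-Z)\|_F^2+\langle P_\omega(Z-X)+Y-Z,\hat Z-Z\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Pi\hat Z=\hat Z$,
\[
\langle Y,\hat Z\rangle=\langle\Pi Y,\hat Z\rangle=\sum_j\hat\sigma_j(\hat\sigma_j-\lambda)_+=\|\hat Z\|_F^2+\lambda\|\hat Z\|_*.
\]
This gives the formula for $h(\hat Z)$. The case $\Pi=I$ gives the same formula for $h(Z)$, and hence the first equality in \eqref{eq:delta}. The second follows from the scalar identity
\begin{equation}\label{eq:scalar}
(\sigma-\lambda)_+^2=\lambda\int_\lambda^\infty(\sigma^2-s^2)_+\frac{ds}{s^2},\qquad\sigma\geq0.
\end{equation}
The inequality holds because $h$ is $1$-strongly convex with minimiser $Z$. Finally, $f_\lambda-h$ is a quadratic function, and \eqref{eq:fdiff} is its Taylor expansion at $Z$.
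\end{proof}

We next compare $\Gamma(s)$ with one least squares problem per singular vector. For $s>0$ write $YY^T-s^2I=A_+-A_-$, where $A_+$ and $A_-$ are the positive and negative parts. For $\sigma_i>s$ define
\[
\delta_i(s)=\min_{x\in\cV}\Big\{\|x-u_i\|^2+\frac{x^TA_-x}{\sigma_i^2-s^2}\Big\}.
\]
The following inequality is a subspace-constrained form of the harmonic mean bound which Cheng and Liu \cite[Theorem 4.2]{cheng} proved for quantum hypothesis testing. The idea of the lower half goes back to Nussbaum and Szko{\l}a \cite{nussbaum}. We include a proof of the form needed here.

\begin{lemma}\label{lem:ritz}
For every $s>0$,
\[
\sum_{i:\,\sigma_i>s}(\sigma_i^2-s^2)\delta_i(s)\leq\Gamma(s)\leq2\sum_{i:\,\sigma_i>s}(\sigma_i^2-s^2)\delta_i(s).
\]
\end{lemma}

\begin{proof}
All sums over $i$ are restricted to $\sigma_i>s$. Call a symmetric matrix $H$ admissible if $0\preceq H\preceq I$ and its range lies in $\cV$. For such $H$,
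\[
\tr H(YY^T-s^2I)=\tr H(\Pi YY^T\Pi-s^2I)\leq\sum_j(\hat\sigma_j^2-s^2)_+.
\]
Equality holds for the spectral projector $H_0$ of $\Pi YY^T\Pi$ onto the eigenvalues above $s^2$, which is admissible. Therefore
\begin{equation}\label{eq:var}
\Gamma(s)=\min_{H\text{ admissible}}\big\{\tr A_+(I-H)+\tr A_-H\big\},
\end{equation}
and $H_0$ attains the minimum.

For the lower bound, use $x=H_0u_i$ in $\delta_i(s)$. As $H_0$ is a projector,
\[
\sum_i(\sigma_i^2-s^2)\|(I-H_0)u_i\|^2=\tr A_+(I-H_0),\qquad\sum_iu_i^TH_0A_-H_0u_i\leq\tr A_-H_0.
\]

For the upper bound, let $x_i$ attain $\delta_i(s)$, and put $K=\sum_ix_iu_i^T$ and $\bar K=I-K$. By the parallelogram law, $K^TK+\bar K^T\bar K\succeq\frac12I$ and $KK^T+\bar K\bar K^T\succeq\frac12I$. Define
\[
H=K(K^TK+\bar K^T\bar K)^{-1}K^T.
\]
We claim that
\[
I-H=\bar K^T(KK^T+\bar K\bar K^T)^{-1}\bar K.
\]
If $\bar K$ is invertible, put $V=K\bar K^{-1}=\bar K^{-1}K$. The two right sides are then $V(I+V^TV)^{-1}V^T$ and $(I+VV^T)^{-1}$, which sum to $I$. The general case follows by continuity in $K$.

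It follows that $H$ is admissible, $H\preceq2KK^T$ and $I-H\preceq2\bar K^T\bar K$. Since $\bar Ku_i=u_i-x_i$ and $KK^T=\sum_ix_ix_i^T$, equation \eqref{eq:var} gives
\[
\Gamma(s)\leq2\sum_i\big[(\sigma_i^2-s^2)\|u_i-x_i\|^2+x_i^TA_-x_i\big].\qedhere
\]
\end{proof}

It remains to estimate $\E\delta_i(s)$ for the Gaussian subspace. The approximation of \cite{derezinski} suggests the answer, but we need inequalities with no condition on the weights. We obtain them by Gaussian integration by parts.

\begin{lemma}\label{lem:stein}
Let $D=\diag(w_1,\dots,w_d)$ with all $w_j>0$, and let $G\in\R^{d\times L}$ be standard Gaussian with $3\leq L<d$. Then $Q=D-DG(G^TDG)^{-1}G^TD$ satisfies
\[
\E\tr Q\leq(L-2)\,\gamma_{L-2}(w).
\]
\end{lemma}

\begin{proof}
Put $B=(G^TDG)^{-1}G^TD$, $S=\tr Q$ and $b=L-2\geq1$. Almost surely $0\preceq Q\preceq D$, $S>0$ and
\[
QG=0,\qquad GB=I-D^{-1}Q,\qquad QD^{-1}Q=Q.
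\]
Differentiating $Q=(I-GB)^TD(I-GB)$ and using $QG=0$ gives $\dot Q=-Q\dot GB-B^T\dot G^TQ$. In particular,
\[
\frac{\partial Q_{ji}}{\partial G_{ia}}=-Q_{ji}B_{ai}-B_{aj}Q_{ii},\qquad\frac{\partial S}{\partial G_{ia}}=-2(BQ)_{ai}.
\]

Fix $j$, and let $c_j=bw_j+S$ and $\varphi(S)=w_j/c_j$. Since $QG=0$,
\[
\sum_{i,a}G_{ia}\cdot Q_{ji}G_{ja}\varphi(S)=0.
\]
We take expectations and integrate each term by parts in $G_{ia}$. To justify this, note that $d-1\geq L$. So for almost all values of the other entries, $G$ has full column rank whatever $G_{ia}$ is, and $Q_{ji}G_{ja}\varphi(S)$ is smooth in $G_{ia}$ with at most linear growth. Its derivative is bounded by a constant times $(1+\|G\|_F)(1+\|G^\dagger\|_F)$. This is integrable by H\"older's inequality: $\|G^\dagger\|_F^2$ is a sum of reciprocals of $\chi^2_{d-L+1}$ variables, so $\|G^\dagger\|_F$ has finite moments of all orders below $2$.

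The result is
\[
0=\E\Big[\varphi(S)\big(LQ_{jj}-(GBQ)_{jj}-S(GB)_{jj}\big)-2\varphi'(S)(GBQ^2)_{jj}\Big].
\]
Substitute $GB=I-D^{-1}Q$ and $\varphi'(S)=-w_j/c_j^2$, use $(L-1)w_j+S=c_j+w_j$, and sum over $j$. This gives
\begin{equation}\label{eq:stein}
\E\sum_j\frac{w_jS}{c_j}-\E S=\E\sum_j\Big[\frac{w_jQ_{jj}}{c_j}+\frac{(c_j+2w_j)(Q^2)_{jj}-2(Q^3)_{jj}}{c_j^2}\Big].
\end{equation}

We show that the sum on the right is nonnegative. Expand $Q$ in orthonormal eigenvectors. An eigenvector $z$ with eigenvalue $\xi\in(0,S]$ contributes $\xi$ times
\begin{equation}\label{eq:eig}
\sum_j\frac{z_j^2}{b+S/w_j}+\sum_jz_j^2\,\frac{\xi(c_j+2w_j-2\xi)}{c_j^2}.
\end{equation}
If $S\geq2\xi$, every term is nonnegative. Suppose that $S<2\xi$. From $QD^{-1}Q=Q$ we have $\sum_jz_j^2/w_j=1/\xi$. By Jensen's inequality, the first sum in \eqref{eq:eig} is at least $1/(b+S/\xi)\geq1/(b+2)$. In the second, $c_j+2w_j-2\xi\geq-\xi$ and $c_j^2\geq4bw_jS\geq4bw_j\xi$, so that sum is at least
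\[
-\sum_j\frac{z_j^2\xi}{4bw_j}=-\frac1{4b}.
\]
As $4b\geq b+2$, the expression \eqref{eq:eig} is again nonnegative.

By \eqref{eq:stein} and concavity in $S$,
\[
\E S\leq\sum_j\frac{w_j\E S}{bw_j+\E S}.
\]
Thus $\sum_jw_j/(w_j+\E S/b)\geq b$, which says that $\E S/b\leq\gamma_b(w)$.
\end{proof}

Applying this bound to a random subspace and to its orthogonal complement gives estimates from both sides.

\begin{lemma}\label{lem:gauss}
Let $\ell\geq4$, and let $\cU$ be the range of a $(d+1)\times\ell$ standard Gaussian matrix with rows indexed by $0,\dots,d$. For positive weights $w=(w_1,\dots,w_d)$ put
\[
\delta=\min_{y\in\cU}\Big\{(y_0-1)^2+\sum_{j=1}^dw_jy_j^2\Big\}.
\]
Then $\mu_{\ell+2}(w)\leq\E\delta\leq\mu_{\ell-3}(w)$.
\end{lemma}

\begin{proof}
If $\ell>d$, then almost surely $\delta=0=\mu_{\ell+2}(w)$. Assume $\ell\leq d$ and put
\[
R=\min\Big\{\sum_{j\geq1}w_jy_j^2:\ y\in\cU,\ y_0=1\Big\}.
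\]
Then $\delta=\min_c\{(c-1)^2+c^2R\}=R/(1+R)$.

Let $g_0$ be row $0$ of the Gaussian matrix. Multiply on the right by an orthogonal matrix, depending only on $g_0$, which turns this row into $(\|g_0\|,0,\dots,0)$. The other rows form a standard Gaussian matrix $[\,g\;\;G\,]$ independent of $g_0$, where $G$ has $\ell-1$ columns. With $D$ and $Q$ as in Lemma \ref{lem:stein},
\[
R=\|g_0\|^{-2}\min_x\,(g+Gx)^TD(g+Gx)=\|g_0\|^{-2}g^TQg.
\]
Since $\E\|g_0\|^{-2}=1/(\ell-2)$, that lemma gives
\begin{equation}\label{eq:R}
\E R=\frac{\E\tr Q}{\ell-2}\leq\gamma_{\ell-3}(w).
\end{equation}
The upper bound follows by concavity of $R/(1+R)$.

The lower bound is trivial unless $\ell+2<d$. In that case $\cU^\bot$ is a uniformly distributed subspace of dimension $d+1-\ell$, which lies between $4$ and $d$. Define $R'$ like $R$, with $\cU^\bot$ in place of $\cU$ and weights $1/w_j$. If $y\in\cU$ and $y'\in\cU^\bot$ have $y_0=y_0'=1$, then $\sum_{j\geq1}y_jy_j'=-1$. So $RR'\geq1$ by the Cauchy--Schwarz inequality, and $\delta\geq1/(1+R')$. By \eqref{eq:R},
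\[
\E R'\leq\gamma_{d-\ell-2}(1/w_1,\dots,1/w_d)=\frac1{\gamma_{\ell+2}(w)},
\]
where the equality follows from $\frac{1/w_j}{1/w_j+1/\gamma}=1-\frac{w_j}{w_j+\gamma}$. By convexity, $\E\delta\geq1/(1+\E R')\geq\mu_{\ell+2}(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $(YY^T)^qY\Omega=\sum_j\sigma_j^{2q+1}u_j(v_j^T\Omega)$, and the rows $v_j^T\Omega$ form an $r\times\ell$ standard Gaussian matrix. Let $\cU$ be its range. Fix $i$ and $0<s<\sigma_i$. The elements of $\cV$ are the vectors $x=\sum_j(\sigma_j/\sigma_i)^{2q+1}y_ju_j$ with $y\in\cU$. For these,
\[
\|x-u_i\|^2+\frac{x^TA_-x}{\sigma_i^2-s^2}=(y_i-1)^2+\sum_{j\neq i}\Big(\frac{\sigma_j}{\sigma_i}\Big)^{4q+2}\Big(1+\frac{(s^2-\sigma_j^2)_+}{\sigma_i^2-s^2}\Big)y_j^2.
\]
The coefficient of $y_j^2$ is $w^i_j(s)$. Lemma \ref{lem:gauss} therefore gives
\[
\mu_{\ell+2}(w^i(s))\leq\E\delta_i(s)\leq\mu_{\ell-3}(w^i(s)).
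\]
Together with Lemma \ref{lem:ritz}, \eqref{eq:delta} and Tonelli's theorem, this proves $\Phi(\ell+2)\leq\cD\leq2\Phi(\ell-3)$.

Next we show that $\Psi\leq\Phi\leq2\Psi$. The weights $w^i_j(s)$ are nondecreasing in $s$, and hence so are $\gamma_L(w^i(s))$ and $\mu_L(w^i(s))$. With \eqref{eq:scalar} this gives $\Phi\geq\Psi$. The products $(\sigma_i^2-s^2)w^i_j(s)$ are nonincreasing in $s$. By homogeneity so is $(\sigma_i^2-s^2)\gamma_L(w^i(s))$, and therefore so is $(\sigma_i^2-s^2)\mu_L(w^i(s))$. Bounding the last function by its value at $\lambda$ and using
\[
\lambda(\sigma_i^2-\lambda^2)\int_\lambda^{\sigma_i}\frac{ds}{s^2}=(\sigma_i-\lambda)^2\Big(1+\frac\lambda{\sigma_i}\Big)\leq2(\sigma_i-\lambda)^2
\]
gives $\Phi\leq2\Psi$. This proves \eqref{eq:main}.

The bound $\E\|\hat Z-Z\|_F^2\leq2\cD$ follows from \eqref{eq:delta}. By the Cauchy--Schwarz inequality, the inner product in \eqref{eq:fdiff} has expected absolute value at most $\rho\sqrt{2\cD}$. The remaining part, $\Delta-\frac12\|P_\omega^\bot(\hat Z-Z)\|_F^2$, lies in $[0,\Delta]$. Its mean is
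\[
\cD-\tfrac{1-\alpha}2\,\E\|\hat Z-Z\|_F^2\geq\alpha\cD.
\]
The triangle inequality now gives \eqref{eq:mainf}.
\end{proof}

\section{Proof of Corollary \ref{cor}}

Put $\eta=\frac1{p-2}\sum_{j>k}\sigma_j^{4q+2}$. By Theorem \ref{thm:main}, $\cD\leq2\sum_ia_i$, where the sum is over the at most $k$ indices with $\sigma_i>\lambda$ and $a_i=(\sigma_i-\lambda)^2\mu_{\ell-3}(w^i(\lambda))$. Applying \eqref{eq:tail} with $J=\{1,\dots,k\}\setminus\{i\}$ gives
\begin{equation}\label{eq:ai}
a_i\leq(\sigma_i-\lambda)^2\min\Big\{1,\ \frac1{p-2}\sum_{j>k}\Big(\frac{\sigma_j}{\sigma_i}\Big)^{4q+2}\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^2-\lambda^2}\Big\}.
\end{equation}
The last fraction is at most $\sigma_i/(\sigma_i-\lambda)$, so $a_i\leq\eta(\sigma_i-\lambda)\sigma_i^{-4q-1}$. Bernoulli's inequality gives $\sigma_i^{4q+1}\geq(4q+1)\lambda^{4q}(\sigma_i-\lambda)$, and \eqref{eq:c1} follows. Also $a_i\leq\min\{\sigma_i^2,\eta\sigma_i^{-4q}\}\leq\eta^{1/(2q+1)}$, which gives \eqref{eq:c2}.

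For \eqref{eq:c3}, write $N=2q+1\geq3$, $\sigma_i=\lambda e^x$ and $x_0=(\log\nu)/(2N)$. Note that $x_0\geq3/(2N)\geq1/(N-1)$. We must show that $a_i\leq\lambda^2(e^{x_0}-1)^2$, which is clear if $x\leq x_0$. If $x>x_0$, then $\sigma_i^2\geq(1+1/N)\lambda^2$, so $y\mapsto y^N(\sigma_i^2-y)$ is increasing on $[0,\lambda^2]$. We may therefore replace each $\sigma_j$ by $\lambda$ in \eqref{eq:ai}, which gives
\[
a_i\leq\lambda^2\nu\big[(e^x-1)e^{-Nx}\big]^2.
\]
The expression in brackets decreases for $x\geq1/(N-1)$, and $\nu e^{-2Nx_0}=1$. Evaluating at $x_0$ finishes the proof.\qed

\section{Proof of Theorem \ref{thm:online}}\label{app:online}

The exact step satisfies $\|Y-Z\|_2\leq\lambda$. We first show that the mean of the randomised step nearly does.

\begin{lemma}\label{lem:bias}
For every $Y$, $q\geq0$ and $\ell\geq4$,
\[
\|Y-\E\hat Z\|_2\leq\lambda+\min\Big\{\frac{\tau(Y)}{2\lambda^{4q+1}},\ \frac{h(Z)}{\lambda(\ell-3)}\Big\}.
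\]
\end{lemma}

\begin{proof}
We begin with a standard symmetry argument. Replacing $\Omega$ by $(I-2v_iv_i^T)\Omega$ preserves its law and turns $\hat Z$ into $(I-2u_iu_i^T)\hat Z(I-2v_iv_i^T)$. Hence $\E u_i^T\hat Zv_j=0$ for $j\neq i$. The row and column spaces of $\hat Z$ lie in those of $Y$, so
\[
Y-\E\hat Z=\sum_{i=1}^rb_iu_iv_i^T,\qquad b_i^2\leq\E\|(Y-\hat Z)v_i\|^2.
\]
The vector $(Y-\hat Z)v_i$ is the orthogonal sum of $\sigma_i(I-\Pi)u_i$ and $(\Pi Y-\hat Z)v_i$. The matrix $\Pi Y-\hat Z$ is $\Pi Y$ with its singular values capped at $\lambda$, so the second vector has norm at most $\min\{\lambda,\sigma_i\|\Pi u_i\|\}$.

Write $\tau=\tau(Y)$. The quantity $\|(I-\Pi)u_i\|^2=\min_{x\in\cV}\|x-u_i\|^2$ is the $\delta$ of Lemma \ref{lem:gauss} for the weights $(\sigma_j/\sigma_i)^{4q+2}$, $j\neq i$. These weights have $\gamma_{\ell-3}\leq\tau/\sigma_i^{4q+2}$. Therefore
\begin{equation}\label{eq:b}
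b_i^2\leq\min\Big\{\sigma_i^2,\ \lambda^2+\frac{\sigma_i^2\tau}{\sigma_i^{4q+2}+\tau}\Big\}.
\end{equation}
If $|b_i|>\lambda$, then $\sigma_i>\lambda$, and so $2\lambda(|b_i|-\lambda)\leq b_i^2-\lambda^2\leq\tau\lambda^{-4q}$. This is the first bound.

For the second we may assume $\tau>0$. Put $s=\tau^{1/(4q+2)}$. Considering $\sigma_i\leq s$ and $\sigma_i>s$ separately in \eqref{eq:b} gives $b_i^2\leq\lambda^2+s^2$. Let $\psi(x)=\frac12x^2-\frac12(x-\lambda)_+^2$, so that $h(Z)=\sum_j\psi(\sigma_j)$ by Lemma \ref{lem:identity}. On $(0,\infty)$ the function $\psi$ is increasing and $\psi(x)/x^2$ is nonincreasing. Hence
\[
\ell-3=\sum_j\frac{\sigma_j^{4q+2}}{\sigma_j^{4q+2}+s^{4q+2}}\leq\sum_j\min\Big\{1,\frac{\sigma_j^2}{s^2}\Big\}\leq\sum_j\frac{\psi(\sigma_j)}{\psi(s)}=\frac{h(Z)}{\psi(s)}.
\]
Finally, $\psi'(x)=\min(x,\lambda)\geq\lambda x/\sqrt{\lambda^2+x^2}$. Integrating from $0$ to $s$,
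\[
\lambda(|b_i|-\lambda)\leq\lambda\big(\sqrt{\lambda^2+s^2}-\lambda\big)\leq\psi(s)\leq\frac{h(Z)}{\ell-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online}]
The iterates are bounded, since $\|Z_t\|_F\leq\|X_t\|_F+\|Z_{t-1}\|_F$, so all expectations exist. Let $h_t$ be the function $h$ for $Y=Y_t$. By Lemma \ref{lem:identity}, $h_t(Z_t)=\frac12\|Y_t\|_F^2-\frac12\|Z_t\|_F^2$. Expanding the squares gives the identity
\[
h_t(Z_t)+\tfrac12\|Z_t-M\|_F^2=h_t(M)+\langle Y_t-Z_t,M\rangle-\lambda\|M\|_*,
\]
whose right side is affine in $Z_t$.

Let $\E_t$ denote expectation given the first $t-1$ sketches, and put $\beta_t=\|Y_t-\E_tZ_t\|_2-\lambda$. Apply $\E_t$ to the identity, bound $h_t(M)$ by \eqref{eq:major}, and use the duality of the spectral and nuclear norms:
\[
\E_th_t(Z_t)+\tfrac12\E_t\|Z_t-M\|_F^2\leq f^t_\lambda(M)+\tfrac12\|Z_{t-1}-M\|_F^2+\beta_t\|M\|_*.
\]
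Taking full expectations and summing over $t$, we obtain
\[
\sum_{t=1}^T\E h_t(Z_t)\leq T\,C_T(M)+\|M\|_*\sum_{t=1}^T\E\beta_t.
\]
Since $f^t_\lambda\leq h_t$ by \eqref{eq:major}, the first bound of Lemma \ref{lem:bias} gives \eqref{eq:o1}. The second gives $\beta_t\|M\|_*\leq\kappa\min h_t\leq\kappa h_t(Z_t)$. Thus $(1-\kappa)\sum_t\E h_t(Z_t)\leq T\,C_T(M)$, and \eqref{eq:o2} follows.
\end{proof}

\end{document}
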